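# On the size of finite dimensional approximations of Mather's variational problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a finite dimensional problem must be in order to give Mather's minimal action on $\mathbb T^N$ within $\varepsilon$, for all Lagrangians $\frac12|v|^2+\langle a(x),v\rangle+V(x)$ with $a,V$ in the unit ball of $C^k$. Let $N\ge3$ and $k\geq2$. The least dimension of a linear space of test functions for the dual problem, independent of the Lagrangian, is $\varepsilon^{-N/2+o(1)}$, whatever the value of $k$. An arbitrary linear program, with constraints independent of the Lagrangian and cost affine in it, needs at least $\varepsilon^{-N/2+1+o(1)}$ unknowns. We construct one with $O(\varepsilon^{-N/2}\log(1/\varepsilon))$ unknowns.

**Mathematics Subject Classification.** 37J51, 49L25, 90C05, 41A46, 65K10.

**Keywords and phrases.** Mather problem, minimal measures, linear programming, extension complexity, widths.

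## 1. Introduction

Mather's variational principle [19] is a linear programming problem in a space of measures, and its dual is the search for a critical subsolution of the Hamilton–Jacobi equation [10]. Granieri [14] proposed replacing it by finite dimensional linear programs built on a grid of the phase space. In this paper we ask how small a finite dimensional problem can be made, for a given accuracy, if we are free to abandon the grid. In particular we ask whether smooth Lagrangians admit approximations of high order.

### 1.1. Mather's problem

Let $L:\mathbb T^N\times\mathbb R^N\to\mathbb R$ be a Tonelli Lagrangian: $L$ is of class $C^2$, superlinear in $v$, and $D^2_{vv}L>0$. Let $H$ be its Hamiltonian. A compactly supported probability measure $\mu$ is *closed* if
$$\int\langle D\phi(x),v\rangle\,d\mu=0\qquad\forall\phi\in C^1(\mathbb T^N).\tag{1.1}$$
The minimal action with rotation vector $Q$ and the Mañé critical value are
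$$\beta_L(Q)=\min\Big\{\int L\,d\mu\ \Big|\ \mu\text{ closed},\ \int v\,d\mu=Q\Big\},\qquad c(L)=-\min_Q\beta_L(Q).$$

We use the following known facts [1, 8, 11, 18, 19]. Minimizers exist and are invariant under the Euler–Lagrange flow. One has $c(L)=\min_{u\in C^1}\max_xH(x,Du)$. For every $Q$ there are $P\in\partial\beta_L(Q)$ and $u\in C^1(\mathbb T^N)$ such that
$$L(x,v)-\langle P+Du(x),v\rangle+\langle P,Q\rangle-\beta_L(Q)\ge0\qquad\forall(x,v).\tag{1.2}$$

We denote by $\mathcal E_k$ the class of smooth Lagrangians
$$L(x,v)=\tfrac12|v|^2+\langle a(x),v\rangle+V(x),\qquad\|a\|_{C^k}\le1,\quad\|V\|_{C^k}\le1.$$
Larger coefficients can be reduced by slowing down time. Indeed $L^\rho(x,v)=\rho^2L(x,v/\rho)$ has coefficients $\rho a$ and $\rho^2V$, and
$$\beta_{L^\rho}(\rho Q)=\rho^2\beta_L(Q),\qquad H^\rho(x,\rho p)=\rho^2H(x,p).\tag{1.3}$$

### 1.2. Finite dimensional approximations

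A first way to approximate is to impose (1.1) only for $\phi$ in a finite dimensional space $\mathcal V$. On the dual side, this means minimizing $\max_xH(x,D\phi)$ over $\mathcal V$. The finite element method of [13] is of this kind, and moment relaxations in the spirit of [15] start from this step.

**Definition 1.1.** We denote by $h_k(\varepsilon)$ the least dimension of a linear space $\mathcal V$ of Lipschitz functions on $\mathbb T^N$ which contains, for every $L\in\mathcal E_k$, a function $\phi$ with $H(x,D\phi)\le c(L)+\varepsilon$ almost everywhere.

A linear program need not come from test functions, and its unknowns need not be masses. We therefore also consider the following notion.

**Definition 1.2.** A *scheme with $s$ unknowns* is a family of linear programs
$$\mathcal P(L,Q)=\min\{\langle\lambda(L),\xi\rangle\mid\xi\in\mathbb R^s,\ \xi\ge0,\ A\xi=b(Q)\},\tag{1.4}$$
where $A$ is a fixed matrix with any number of rows, and $\lambda,b$ are affine maps. It has *accuracy $\varepsilon$* on a class of Lagrangians if $|\mathcal P(L,Q)-\beta_L(Q)|\le\varepsilon$ for all $L$ in the class and all $|Q|\le1$. We denote by $s_k(\varepsilon)$ the least number of unknowns of a scheme with accuracy $\varepsilon$ on $\mathcal E_k$.

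The programs of [14, Sect. 3] have the form (1.4). Their convergence is not used below.

### 1.3. Description of the results

About $\varepsilon^{-N/k}$ numbers describe the coefficients of $L\in\mathcal E_k$ within $\varepsilon$. One might hope for approximations of comparable size. This hope fails. For $N\ge3$ and every fixed $k\ge2$ we prove that, as $\varepsilon\to0$,
$$h_k(\varepsilon)=\varepsilon^{-N/2+o(1)},\qquad\varepsilon^{-N/2+1+o(1)}\le s_k(\varepsilon)\le C\varepsilon^{-N/2}\log(1/\varepsilon)$$
(Thms. 2.1, 3.1 and 4.1). Thus no linear space of test functions has a better exponent than the trigonometric polynomials. For arbitrary linear programs the exponent is exactly $N/2$ when $k=2$ (Rem. 3.1), and no further smoothness lowers it by more than one. Up to an arbitrarily small loss in the exponent, the upper bound for linear programs extends to sufficiently smooth, uniformly Tonelli families.

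The lower bounds concern the worst case over $\mathcal E_k$. They do not apply when the test functions or the constraints are adapted to $L$.

Error estimates for particular schemes can be found in [4, 5, 6, 13]. For instance, the recent linear program of Camilli and Mendico [6], with time step $\tau$ and mesh $h$, gives the critical value with error $O(\tau+h/\tau)$. This corresponds to $\varepsilon^{-2N}$ constraints and $\varepsilon^{-3N}$ transitions of bounded velocity. We know of no earlier lower bound for Mather's problem that holds for all test spaces or all linear programs.

Several ideas come from elsewhere.

- The use of Bessel's inequality in Section 2 is classical in the theory of widths [21], and transport is a known cause of slowly decaying widths [20].
- The passage from linear programs to nonnegative factorizations is due to Yannakakis [22]. Lemma 3.4 is a bound of a known type, see [12] and [16, Sect. 7]. We give a short proof by sunflowers, which serve a related purpose in [17].
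- Lemma 3.1 adapts Behrend's convexity argument [2], used as a consistency test in [7].
- The folding in Section 4 follows Ben-Tal and Nemirovski [3].

The main new ingredients are the two dynamical constructions, Lemmas 2.1 and 3.2. They show that Lagrangians with very moderate derivatives can make the minimal action depend on details of size close to $\sqrt\varepsilon$.

Throughout, $(e_h)$ is the canonical basis. Constants $C$ may depend on $N$, $k$, an integer $m$ fixed in each of Sections 2 and 3, and the family considered in Section 4. They never depend on $\varepsilon$, $n$ or $q$.

## 2. Test functions for the dual problem

**Theorem 2.1.** *Let $N\ge3$, $k\ge2$ and $\eta>0$. For all sufficiently small $\varepsilon$,*
$$\varepsilon^{-N/2+\eta}\le h_k(\varepsilon)\le C\varepsilon^{-N/2}.$$

We first construct flows that turn a slow wave into a prescribed fast one. Write $x=(t,z)\in\mathbb T\times\mathbb T^{N-1}$. For $j=0,\dots,3$ let $I_j\subset\mathbb T$ be the arc of length $1/8$ centered at $j/4$. Fix $m\ge1$, let $q$ be a large integer, and set $n=q^m$. Let $Z$ be the set of $\zeta=(\zeta_0,\zeta')\in\mathbb Z\times\mathbb Z^{N-1}$ with all components in $[n,2n]$ and $\zeta_0$ even.

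**Lemma 2.1.** *For every $\zeta\in Z$ there are a smooth divergence free field $X=(1,Y(t,z))$ with $\|X\|_{C^k}\le Cq$, and smooth first integrals $f,g:\mathbb T^N\to[-1,1]$ of $X$, such that:*

1. *$f=\cos2\pi z_1$ for $t\in I_0\cup I_2$, and $|Df|\le Cqn$ everywhere;*
2. *$g=\cos2\pi\langle\zeta,x\rangle$ for $t\in I_1\cup I_3$;*
3. *$\int fg\,dz\ge1/4$ for every $t$.*

*Proof.* Fix a smooth function $R:\mathbb T\to\mathbb R$ with $R(y)\equiv y\pmod1$ outside a set of measure $1/(8(m+N))$. For $i\ne j$ and $\kappa\in\mathbb R$, the shear $Sz=z+\kappa R(z_j)e_i$ is the time one map of the divergence free field $\kappa R(z_j)e_i$. If $\nu\in\mathbb Z^{N-1}$ and $\kappa\nu_i\in\mathbb Z$, then
$$\langle\nu,Sz\rangle\equiv\langle\nu+\kappa\nu_ie_j,z\rangle\pmod1$$
outside a set of measure at most $1/(8(m+N))$.

We start from $\nu=e_1$ and change its first two components as follows:
$$(1,0)\to(1,q)\to(q^2,q)\to(q^2,q^3)\to\cdots$$
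Each step has $|\kappa|\le q$, and after $m$ steps one component equals $n$. Using this component we bring the other $N-2$ to their values in $\zeta'$. Then we use one of those to adjust the remaining component. These last $N-1$ steps have $|\kappa|\le2$.

We obtain shears $S_1,\dots,S_l$, with $l=m+N-1$. They preserve volume, so $\Sigma=S_1\circ\dots\circ S_l$ satisfies
$$(\Sigma z)_1\equiv\langle\zeta',z\rangle\pmod1\quad\text{outside a set of measure at most }1/8.\tag{2.1}$$

Define a smooth loop $\Psi_t$ of volume preserving diffeomorphisms, of period $1/2$, as follows. It is the identity on $I_0$. Between $I_0$ and $I_1$ we compose on the right with the flows generating $S_1,\dots,S_l$, one after the other, each in its own fixed time slot. Near $I_1$ we set $\Psi_t(z)=\Sigma(z+\tau(t)e_1)$, where $\tau$ is $\zeta_0t/\zeta_1$ times a fixed cut-off equal to $1$ on $I_1$. Before reaching $I_2$ we undo the shears in reverse order.

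Then $|D\Psi_t|\le Cq^m=Cn$. Set $Y=-(D\Psi_t)^{-1}\partial_t\Psi_t$. In each time slot, $Y$ is a fixed function of $t$ times either a single shear field or $(\zeta_0/\zeta_1)e_1$. Hence $X$ is divergence free and $\|X\|_{C^k}\le Cq$.

Every function of $\Psi_t(z)$ is a first integral of $X$. We take
$$f=\cos2\pi(\Psi_tz)_1,\qquad g=\cos2\pi\langle\zeta',\Sigma^{-1}\Psi_tz\rangle.$$
Property 1 follows from $|D_zf|\le Cn$ and $\partial_tf=-\langle Y,D_zf\rangle$. Property 2 holds on $I_1$ by the choice of $\tau$, and on $I_3$ because $\zeta_0$ is even. Finally $\int f^2dz=1/2$, and by (2.1) $f=g$ outside a set of $z$ of measure at most $1/8$. This gives property 3. $\square$

*Proof of Theorem 2.1.* We begin with the lower bound. Fix smooth probability densities $\chi_0,\chi_2$ on $\mathbb T$, supported in $I_0,I_2$, and a function $\theta_1$ with $\theta_1'=\chi_0-\chi_2$. Fix also a smooth $\theta_2:\mathbb T\to[0,1]$, equal to $0$ on $I_0$ and to $1$ on $I_2$, with $\theta_2'$ supported in $I_1\cup I_3$. Given $\zeta\in Z$, take $X,f,g$ from Lemma 2.1 and set
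$$\gamma=q^{-3}n^{-2},\qquad W=\gamma\theta_1'(t)\cos2\pi z_1,\qquad L=\tfrac12|v-X|^2+W.$$
Then $H(x,p)=\frac12|p|^2+\langle X,p\rangle-W$. The function $w=\gamma\theta_1f$ satisfies $\langle X,Dw\rangle=W$, so
$$c(L)\le\max\tfrac12|Dw|^2\le C\gamma^2q^2n^2=C\gamma/q.$$

For $\rho=q^{-2}$ and large $q$ we have $L^\rho\in\mathcal E_k$. Let $\mathcal V$ be as in Definition 1.1, with
$$\varepsilon\le\rho^2\gamma/q=q^{-2m-8}.\tag{2.2}$$
We may assume that all elements of $\mathcal V$ have zero mean. By (1.3) there is $\phi\in\mathcal V$ with
$$\tfrac12|D\phi|^2+\langle X,D\phi\rangle-W\le C\gamma/q\quad\text{a.e.}\tag{2.3}$$
Integrating over $\mathbb T^N$ gives $\|D\phi\|_{L^2}^2\le C\gamma/q$. By Poincaré's inequality,
$$\|D(\theta_2'\phi)\|^2_{L^2}\le C\gamma/q.\tag{2.4}$$

Next we drop the quadratic term in (2.3) and integrate against $1+\theta_2g$, which takes values in $[0,2]$. We have
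$$\operatorname{div}\big((1+\theta_2g)X\big)=\theta_2'\cos2\pi\langle\zeta,x\rangle,\qquad-\int(1+\theta_2g)W\,dx=\gamma\int\chi_2fg\,dx\ge\gamma/4.$$
Therefore, for large $q$,
$$\int\theta_2'\phi\,\cos2\pi\langle\zeta,x\rangle\,dx\ge\gamma/4-C\gamma/q\ge\gamma/8.\tag{2.5}$$

The fields $E_\zeta=\sqrt2\,\sin(2\pi\langle\zeta,x\rangle)\,\zeta/|\zeta|$, $\zeta\in Z$, are orthonormal in $L^2$. Let $\Pi$ be the orthogonal projection onto $\{D(\theta_2'\phi)\mid\phi\in\mathcal V\}$, a space that does not depend on $\zeta$. By (2.5) and an integration by parts, the scalar product of $E_\zeta$ with $D(\theta_2'\phi)$ has absolute value at least $n\gamma$. Together with (2.4) this gives
$$\|\Pi E_\zeta\|_{L^2}^2\ge\frac{n^2\gamma^2}{C\gamma/q}=\frac1{Cq^2}.$$
Summing over $Z$ and using Bessel's inequality, we get
$$\dim\mathcal V\ge\sum_{\zeta\in Z}\|\Pi E_\zeta\|_{L^2}^2\ge q^{Nm-2}/C.$$
Choose the largest $q$ allowed by (2.2). The lower bound follows, since $(Nm-2)/(2m+8)\to N/2$ as $m\to\infty$.

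For the upper bound, let $n\geq3$ now be arbitrary. Let $\mathcal T_n$ be the space of trigonometric polynomials of degree less than $n/2$ in each variable. A product of Jackson kernels gives an even function $K\in\mathcal T_n$ with $K\ge0$, $\int K=1$ and $\int_{[-1/2,1/2]^N}|y|^2K\,dy\le Cn^{-2}$. Hence
$$\|K*\varphi-\varphi\|_\infty\le Cn^{-2}\|\varphi\|_{C^2}.\tag{2.6}$$
Given $L\in\mathcal E_k$, take $u\in C^1$ with $\langle Du,v\rangle\le L+c(L)$. Then $|Du|\le C$. Convolving in $x$, we see that $\phi=K*u\in\mathcal T_n$ satisfies
$$\langle D\phi(x),v\rangle-L(x,v)\le c(L)+Cn^{-2}(1+|v|).$$
The left side is maximal at the bounded vector $v=D\phi-a$. So $H(x,D\phi)\le c(L)+Cn^{-2}$, while $\dim\mathcal T_n\le n^N$. $\square$

**Remark 2.1.** For fixed $\eta$, the coefficients of all the Lagrangians used in the lower bound lie in one finite dimensional space of smooth functions, independent of $\varepsilon$.

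## 3. Arbitrary linear programs

**Theorem 3.1.** *Let $N\ge3$, $k\ge2$ and $\eta>0$. For all sufficiently small $\varepsilon$,*
$$s_k(\varepsilon)\ge\varepsilon^{-N/2+1+\eta}.$$
*The same bound holds for programs (1.4) with constant $b$ that approximate $-c(L)$ within $\varepsilon$ for all $L\in\mathcal E_k$.*

We first embed a finite minimization problem in Mather's problem. Then we show that the finite problem has no small linear program.

### 3.1. A finite problem inside Mather's problem

Fix $m\ge3$ and set $M=(N-2)m$. Let $q$ be a large integer and $[q]=\{1,\dots,q\}$. The letter $\sigma=\{i,j\}$, with $i<j$, runs over the $r=\binom M2$ pairs in $[M]$. An *array* is a family $B=(B_\sigma(p,p'))$ with $p,p'\in[q]$. Let $\mathcal B$ be the cube of real arrays with $\|B\|_\infty\le1$. The finite problem is to minimize
$$F_B(\alpha)=\sum_{\sigma=\{i,j\}}B_\sigma(\alpha_i,\alpha_j),\qquad\alpha\in[q]^M.$$

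A curve will choose labels $(\alpha_{\sigma,i},\alpha_{\sigma,j})$ separately for each pair. We need to test whether these labels are *consistent*, that is, whether $\alpha_{\sigma,i}$ is independent of $\sigma$.

For each $i$ select a pair $\sigma(i)\ni i$. Set $w_{\sigma(i),i}=2-M$, and $w_{\sigma,i}=1$ for the other $M-2$ pairs containing $i$. Let $g_1,\dots,g_M\in\mathbb R^{N-2}$ enumerate the vectors $(Mq)^{-l}e_h$ with $1\le l\le m$ and $1\le h\le N-2$. Put $\delta=(Mq)^{-m}$ and define two arrays, the first vector valued:
$$G_\sigma(p,p')=w_{\sigma,i}\,p\,g_i+w_{\sigma,j}\,p'g_j,\qquad\Gamma_\sigma(p,p')=w_{\sigma,i}\,p^2+w_{\sigma,j}\,p'^2.$$
Note that $|G_\sigma|\le2$ and $|\Gamma_\sigma|\le Cq^2$.

**Lemma 3.1.** *Given labels $\alpha_{\sigma,i}\in[q]$, let $\bar G=\sum_\sigma G_\sigma(\alpha_{\sigma,i},\alpha_{\sigma,j})$, and define $\bar\Gamma$ likewise. If the labels are consistent, then $\bar G=0$ and $\bar\Gamma=0$. If they are not, then $\operatorname{dist}(\bar G,\mathbb Z^{N-2})\ge\delta$ or $\bar\Gamma\ge1$.*

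*Proof.* Put $d_{\sigma,i}=\alpha_{\sigma,i}-\alpha_{\sigma(i),i}$ and $n_i=\sum_{\sigma\ni i}d_{\sigma,i}$. Then
$$\bar G=\sum_in_ig_i,\qquad\bar\Gamma=\sum_i\Big(\sum_{\sigma\ni i}d_{\sigma,i}^2+2\alpha_{\sigma(i),i}\,n_i\Big).$$
This proves the first assertion. Suppose $\operatorname{dist}(\bar G,\mathbb Z^{N-2})<\delta$. Since $\bar G\in\delta\mathbb Z^{N-2}$, we have $\bar G\in\mathbb Z^{N-2}$. In each coordinate, the nonzero coefficient $n_i$ with the largest $l$ would then be divisible by $Mq$. But $|n_i|<Mq$, so all $n_i$ vanish and $\bar\Gamma=\sum d_{\sigma,i}^2$. $\square$

Write $x=(t,y,z)\in\mathbb T\times\mathbb T\times\mathbb T^{N-2}$. The variable $t$ will visit the pairs in turn, $y$ will choose the labels, and $z$ will accumulate $\bar G$. We fix the following objects, all functions being smooth and independent of $q$:

- disjoint closed intervals $J_\sigma\subset(0,1)$, and probability densities $\chi_\sigma$ supported in their interiors;
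- a function $\chi_0\ge0$, equal to $1$ near $t=0$ and supported in the component of $\mathbb T\setminus\bigcup J_\sigma$ containing $0$;
- a function $\theta:\mathbb T\to[0,1]$, equal to $0$ on every $J_\sigma$ and to $1$ on a subarc of every component of $\mathbb T\setminus\bigcup J_\sigma$;
- a function $Y:\mathbb T\to\mathbb R$ with $Y(y)=y$ on $[0,1/4]$.

Let $d=1/(32q^2)$, and choose $q^2$ points $y_{p,p'}\in[0,1/4]$ at mutual distance at least $8d$. Let $\psi_{p,p'}$ be equal to $1$ within distance $2d$ of $y_{p,p'}$, and to $0$ beyond distance $3d$. Let $U$ vanish at the points $y_{p,p'}$ and equal $1$ at distance at least $d$ from all of them. We take these functions smooth, with values in $[0,1]$ and $C^k$ norms at most $Cq^{2k}$. To any array $B$ we associate
$$\widetilde B(t,y)=\sum_{\sigma,p,p'}\chi_\sigma(t)\,\psi_{p,p'}(y)\,B_\sigma(p,p').$$
Finally we set $\gamma=\delta^2q^{-3}$ and
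$$X=\big(1,\,-q\theta'(t)Y(y),\,\widetilde G(t,y)\big),\qquad W=\chi_0(t)\sum_h\sin^2\pi z_h+\sum_\sigma\chi_\sigma(t)U(y),$$
$$L_B(x,v)=\tfrac12|v-X|^2+W+\gamma\big(\widetilde B+2r\widetilde\Gamma\big)v_1,\tag{3.1}$$
where $v_1$ is the $t$-component of $v$. The map $B\mapsto L_B$ is affine.

**Lemma 3.2.** *For large $q$ and all $B\in\mathcal B$,*
$$\gamma\min F_B-C\gamma^2\le-c(L_B)\le\beta_{L_B}(e_1)\le\gamma\min F_B+C\gamma^2.$$

*Proof.* The middle inequality holds by definition. For the last one, fix $\alpha\in[q]^M$. Choose a smooth $\bar y:\mathbb T\to[0,1/4]$ equal to $y_{\alpha_i,\alpha_j}$ on $J_{\{i,j\}}$, with $|\bar y'|\le C$, and with $\bar y'=0$ outside $\{\theta=1\}$. For $\tau\in[0,1]$ consider the curve
$$t=\tau,\qquad y=\exp(-q\theta(\tau))\,\bar y(\tau),\qquad z=\int_0^\tau\widetilde G(t,y)\,d\tau'.$$
By Lemma 3.1, $z(1)=0$. So the curve is closed, and it defines a closed measure with rotation vector $e_1$. Along it $W=0$ and $|\dot x-X|\le C\exp(-q)$. Its action is at most $\gamma F_B(\alpha)+C\exp(-2q)$, and $\exp(-2q)\le\gamma^2$ for large $q$.

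For the first inequality let $f=\min F_B$, so that $|f|\le r$. Since $\frac14(v_1-1)^2+\gamma fv_1\ge\gamma f-\gamma^2r^2$, we have
$$L_B\ge\gamma f-\gamma^2r^2+L',\qquad L'=\tfrac14|v-X|^2+W+\gamma\big(\widetilde B+2r\widetilde\Gamma-f\big)v_1.$$
We claim that the $L'$-action of every $C^1$ curve is at least $-2$. Averaging this bound over longer and longer orbits gives $\int L'd\mu\ge0$ for every minimizing measure $\mu$ of $L_B$, by invariance. So the claim implies the lemma.

Lift the curve to $\mathbb R^N$. Cut it at the first times at which $t$ reaches $\lceil t(0)\rceil$, $\lceil t(0)\rceil+1$, and so on. We obtain at most two end pieces and finitely many *laps*, along each of which $t$ goes from an integer to the next one. For any piece, parametrized by $[0,T]$, set
$$E=\int_0^T\big(\tfrac14|\dot x-X|^2+W\big)d\tau,\qquad\Delta=\int_0^T|\dot x-X|\,d\tau\le2\sqrt{TE}.$$
Since $t(T)-t(0)\le1$, we have $T\le1+\Delta$. Hence $T\le2+4E$ and $\int|\dot t|\,d\tau\le C(1+E)$. The $L'$-action of the piece is therefore at least
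$$E-C\gamma q^2(1+E)=E-C\delta^2q^{-1}(1+E).$$
For large $q$ this is always at least $-1$, and it is nonnegative if $E\ge\delta^2q^{-1/2}$.

It remains to show that a lap with $E<\delta^2q^{-1/2}$ has nonnegative action. Normalize $t(0)=0$. Then
$$\Delta\le C\delta q^{-1/4},\qquad|t(\tau)-\tau|\le\Delta,\qquad|T-1|\le\Delta.$$
Fix closed intervals $J'_\sigma\subset\operatorname{int}J_\sigma$ whose interiors contain $\operatorname{supp}\chi_\sigma$. For large $q$, the function $\chi_\sigma(t(\tau))$ vanishes for $\tau\notin J'_\sigma$ and has integral at least $1/2$. For $\tau\in J'_\sigma$ the $y$-component of $X$ vanishes, so $y$ oscillates there by at most $\Delta<d$. Since $E<1/2$, we have $U(y(\tau))<1$ for some $\tau\in J'_\sigma$.

Thus, throughout $J'_\sigma$, $y$ stays within $2d$ of a single point $y_{p,p'}$. We take $(p,p')$ as the labels $(\alpha_{\sigma,i},\alpha_{\sigma,j})$. It follows that
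$$\int_0^T\widetilde B\,\dot t\,d\tau=\bar B:=\sum_\sigma B_\sigma(\alpha_{\sigma,i},\alpha_{\sigma,j}),$$
and likewise for $G$ and $\Gamma$. In particular $z(T)-z(0)=\bar G+O(\Delta)$.

On time intervals of fixed length at both ends of the lap, $\chi_0=1$ and $\widetilde G=0$. There $z$ oscillates by at most $\Delta$, and $\sum_h\sin^2\pi z_h\le CE$ at some time. So $z(0)$ and $z(T)$ are within $C(\Delta+\sqrt E)$ of $\mathbb Z^{N-2}$. Consequently
$$\operatorname{dist}(\bar G,\mathbb Z^{N-2})\le C\delta q^{-1/4}<\delta.$$

The $L'$-action of the lap is $E+\gamma(\bar B+2r\bar\Gamma-f)$. If the labels are consistent, then $\bar\Gamma=0$ and $\bar B\ge f$. Otherwise $\bar\Gamma\ge1$ by Lemma 3.1, while $\bar B-f\ge-2r$. In both cases the action is nonnegative. $\square$

### 3.2. Nonnegative factorizations

The *nonnegative rank* of a matrix is the least number of nonnegative rank one matrices whose sum it is. We consider
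$$S(\alpha,\omega)=(|\alpha\cap\omega|-1)^2+2^{-2M-3},$$
where $\alpha$ runs over the $M$-element subsets of $[q]$ and $\omega$ over all subsets of $[q]$.

**Lemma 3.3.** *Let $q$ be large and $\varepsilon\le M^{-2m}q^{-2m-4k-6}$. If there is a program of either kind in Theorem 3.1, with accuracy $\varepsilon$ and $s$ unknowns, then $S$ has nonnegative rank at most $s+2rq^2+2$.*

*Proof.* The coefficients $a$ and $V$ of $L_B$ have $C^k$ norms at most $Cq^{2k}$ and $Cq^{4k}$. So $L_B^\rho\in\mathcal E_k$ for $\rho=q^{-2k-1}$, and the hypothesis reads $\varepsilon\le\rho^2\gamma/q$. Apply the program to $L_B^\rho$, with $Q=\rho e_1$ for the first kind, and divide the cost by $\rho^2\gamma$. By (1.3) and Lemma 3.2, we obtain a program with fixed constraints $A\xi=b$, $\xi\ge0$, with affine cost $\lambda(B)$, and with value $\mathcal P(B)$ satisfying
$$|\mathcal P(B)-\min F_B|\le2/q\qquad\forall B\in\mathcal B.\tag{3.2}$$

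Given $\alpha\in[q]^M$, let $B^\alpha_\sigma(p,p')$ be $0$ if $(p,p')=(\alpha_i,\alpha_j)$, and $1/2$ otherwise. Then $\alpha$ minimizes $F_B$ whenever $\|B-B^\alpha\|_\infty\le1/(4r)$. Let $\xi_\alpha$ be optimal for the cost $\lambda(B^\alpha)$, and consider the affine function
$$R_\alpha(B)=\langle\lambda(B),\xi_\alpha\rangle-F_B(\alpha).$$
By (3.2), $R_\alpha\ge-2/q$ on the ball just described, and $R_\alpha\le2/q$ at its center. Its linear part thus has norm at most $16r/q$. Hence
$$|R_\alpha|\le C/q\quad\text{on }\mathcal B.\tag{3.3}$$

Let $y^*_B$ solve the dual program, so that $A^ty_B^*\le\lambda(B)$ and $\langle b,y_B^*\rangle=\mathcal P(B)$. With $\kappa=2^{-2M-6}$ we have the identity
$$F_B(\alpha)+2\kappa=\langle\lambda(B)-A^ty_B^*,\xi_\alpha\rangle+\big(\mathcal P(B)+\kappa\big)+\big(\kappa-R_\alpha(B)\big).$$
Restrict it to arrays with $\min F_B\ge0$. The first term on the right has nonnegative rank at most $s$. For large $q$ the second is a nonnegative function of $B$ alone. By (3.3), the third is a nonnegative affine function on $\mathcal B$. It is therefore a nonnegative combination of the $2rq^2+1$ functions $1$ and $1\pm B_\sigma(p,p')$, with coefficients depending only on $\alpha$.

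Finally, for $\omega\subset[q]$ take
$$B_\sigma(p,p')=\frac14\Big(\frac1r-\frac{1_\omega(p)+1_\omega(p')}{M-1}+2\cdot1_\omega(p)1_\omega(p')\Big).$$
This array belongs to $\mathcal B$, and $4F_B(\alpha)=(\sum_i1_\omega(\alpha_i)-1)^2$. On increasing sequences $\alpha$ we get $4(F_B(\alpha)+2\kappa)=S(\alpha,\omega)$. $\square$

**Lemma 3.4.** *For large $q$, the nonnegative rank of $S$ is at least $(q/\log q)^M/C$.*

*Proof.* A *sunflower with $p$ petals* is a family of $p$ sets whose pairwise intersections all equal the same set, the kernel. The petals are the sets with the kernel removed. By the Erdős–Rado lemma [9], every family of more than $M!\,p^M$ sets of size $M$ contains such a sunflower.

Suppose $S(\alpha,\omega)=\sum_{l=1}^{s'}u_l(\alpha)u'_l(\omega)$ with nonnegative factors. We may assume $s'\le q^M$. Fix $p\ge2$. Partition each set $\{u_l>\tau\}$ into sunflowers with $p$ petals and a remainder of at most $M!\,p^M$ members. Altogether this produces at most $q^{3M}$ sunflowers.

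Choose $\omega$ uniformly at random. The petals of a sunflower are disjoint and nonempty. Independently of the others, each meets $\omega$ in exactly one point with probability at least $2^{-M}$. By Hoeffding's inequality, at least $2^{-M-1}p$ petals do so, except with probability $\exp(-p/C)$. Take $p=\lceil C'\log q\rceil$ with $C'$ large. We can then fix a set $\omega$ with $|\omega|\le q/2$ for which this happens in all our sunflowers.

Let $Z_j=\{\alpha\mid|\alpha\cap\omega|=j\}$. If one of our sunflowers has a member in $Z_0$, its kernel misses $\omega$. It then has at least $2^{-M-1}p$ members in $Z_1$, and at most $p$ in $Z_0$. Summing over each partition and integrating in $\tau$, we find
$$\sum_{Z_0}u_l\le2^{M+1}\sum_{Z_1}u_l+M!\,p^M\max u_l.$$
Multiply by $u'_l(\omega)$ and sum over $l$. We have $S\ge1$ on $Z_0$, $S=2^{-2M-3}$ on $Z_1$, and $u'_l(\omega)\max u_l\le\max S\le M^2$. Therefore
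$$|Z_0|\le2^{-M-2}\binom qM+s'M^2M!\,p^M.$$
Since $|\omega|\le q/2$, we have $|Z_0|\ge2^{-M-1}\binom qM$ for large $q$. The statement follows. $\square$

*Proof of Theorem 3.1.* Take the largest $q$ allowed in Lemma 3.3. Since $M\ge3$, Lemmas 3.3 and 3.4 give $s\ge(q/\log q)^M/C$. It remains to observe that $M/(2m+4k+6)\to(N-2)/2$ as $m\to\infty$. $\square$

**Remark 3.1.** One also has $s_2(\varepsilon)\ge\varepsilon^{-N/2}/C$. Take $n^N$ bumps $\varphi_i\ge0$ with disjoint supports, maximum $1$ and $C^2$ norm at most $Cn^2$. Let $a=0$ and $V=\kappa\sum B_i\varphi_i$, with $\kappa=n^{-2}/C$ and $\|B\|_\infty\le1$. Then $\beta_L(0)=\kappa\min(0,\min_iB_i)$.

Divide the cost by $\kappa$ and repeat the proof of (3.3) at the points $B=-e_i/2$. If $\varepsilon\le\kappa/C$, this gives vectors $\xi_i$ with $|\langle\lambda(B),\xi_i\rangle-B_i|\le1/2$ on the whole cube. Thus $\lambda(B)\ne\lambda(-B)$ when $\|B\|_\infty=1$. The linear part of $\lambda$ is injective, and so $s\ge n^N$.

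## 4. A linear program of nearly minimal size

We call a family of Lagrangians *uniformly Tonelli of class $C^k$* if it is bounded in $C^k$ on every compact set, and if $D^2_{vv}L\ge\vartheta\,\mathrm{Id}$ everywhere with a common $\vartheta>0$.

**Theorem 4.1.** *Let $N\ge1$ and $0<\varepsilon<1/2$. There is a scheme with accuracy $\varepsilon$ on $\mathcal E_2$ and at most $C\varepsilon^{-N/2}\log(1/\varepsilon)$ unknowns. For every uniformly Tonelli family of class $C^k$ with $k\ge N+4$, there is a scheme with accuracy $\varepsilon$ on the family and at most*
$$C\varepsilon^{-\frac N2-\frac N{k-N-3}}\log(1/\varepsilon)$$
*unknowns.*

It suffices to obtain accuracy $C\varepsilon$ for small $\varepsilon$. In both cases the convex functions $\beta_L$ are uniformly bounded on $\{|Q|\le2\}$. So the vectors $P$ in (1.2) are uniformly bounded for $|Q|\le1$, and the left side of (1.2) is at most $C$ at $v=0$. That left side is nonnegative and uniformly convex in $v$, and it vanishes on the support of any minimizer. Hence all the minimizers concerned have their velocities in a fixed cube $D=[-R,R]^N$.

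The next lemma takes the place of a grid of velocities.

**Lemma 4.1.** *There are nonnegative bounded Borel functions $\psi_1,\dots,\psi_J$ on $D$, whose span $\mathcal W$ contains the affine functions, and an affine map $\ell\mapsto\hat\ell\in\mathcal W$, with the following properties for every $\ell=L(x,\cdot)$ from the family:*

1. *$\|\hat\ell-\ell\|_\infty\le C\varepsilon$;*
2. *if $g$ is affine and $\ell+g\ge0$ on $D$, then $\hat\ell+g+C\varepsilon$ is a nonnegative combination of the $\psi_j$.*

*One can take $J\le C\log(1/\varepsilon)$ for $\mathcal E_2$, and $J\le C\varepsilon^{-N/(k-N-3)}\log(1/\varepsilon)$ in the second case.*

*Proof.* We first construct $J_0$ functions such that $\|\hat\ell-\ell\|_\infty\le C\varepsilon_1$ and every nonnegative $\ell+g$ is within $C\varepsilon_1$ of the cone they generate. The parameter $\varepsilon_1$ will satisfy $J_0\varepsilon_1\le C\varepsilon$.

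Let $\bar v$ minimize $\ell+g$ on $D$. By Taylor's formula,
$$\ell+g=g_0+\langle G(v)(v-\bar v),v-\bar v\rangle,\qquad G(v)=\int_0^1(1-\tau)D^2\ell(\bar v+\tau(v-\bar v))\,d\tau.$$
By minimality, the affine function $g_0$ is nonnegative on $D$. So it is a nonnegative combination of $1$ and $R\pm v_h$, which we include in our list.

To treat squares, let $T(y)=2|y|-1$ on $[-1,1]$. One checks that
$$(y-\bar y)^2=4(y^+\bar y^-+y^-\bar y^+)+\tfrac14(Ty-T\bar y)^2.$$
Iterate this identity $p$ times. For every $\bar y\in[-1,1]$, the function $(y-\bar y)^2$ is then within $4^{1-p}$ of the cone generated by the $2p$ functions $(T^jy)^\pm$, $0\le j<p$. We take $p=\lceil\log(1/\varepsilon_1)\rceil$.

For $\mathcal E_2$ we have $G=\frac12\mathrm{Id}$, and we include the functions $(T^j(v_h/R))^\pm$. We define $\hat\ell$ by replacing $\frac12|v|^2$ with its approximation just found. Here $J_0\le Cp$, and we choose $\varepsilon_1=\varepsilon^2$.

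In the second case $G\ge\frac\vartheta2\mathrm{Id}$, and $G$ is bounded in $C^{k-2}$. Partition $D$ into cubes of side $r$ and put $\varepsilon_1=r^{k-2}$. On each cube replace $G$ by its Taylor polynomial of degree $k-3$ at the center, with error $C\varepsilon_1$. Expand this polynomial in the tensor product Bernstein basis $(b_\nu)$ of the cube, extended by zero outside. The $b_\nu$ are nonnegative and sum to one.

The matrix coefficients of this expansion differ by $O(r)$ from the value of $G$ at the center. For small $r$ they therefore lie in a fixed compact set of positive definite matrices. By compactness, this set is contained in the cone generated by finitely many matrices $e\otimes e$ with $|e|=1$. The coefficients of such a decomposition are bounded by the trace. Thus it suffices to include the functions
$$b_\nu(v),\qquad b_\nu(v)\Big(T^j\big(\langle e,v\rangle/(R\sqrt N)\big)\Big)^\pm.$$
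We let $\hat\ell$ be the piecewise Taylor polynomial of $\ell$ of degree $k-3$. Here $J_0\le Cr^{-N}\log(1/r)$, and we choose $r$ comparable to $\varepsilon^{1/(k-N-3)}$.

It remains to pass from approximate to exact membership in the cone. Let $(\varphi_i)$ be an Auerbach basis of $\mathcal W$ for the supremum norm. Thus $\|\varphi_i\|_\infty=1$, and the coordinates of any $w\in\mathcal W$ are at most $\|w\|_\infty$ in absolute value. Add the functions $1\pm\varphi_i$ to the list, so that $J\le3J_0$. The enlarged cone contains $w+J_0\|w\|_\infty$ for every $w\in\mathcal W$. Applying this to the difference between $\hat\ell+g$ and its approximation in the old cone proves property 2. $\square$

*Proof of Theorem 4.1.* Let $n=\lceil\varepsilon^{-1/2}\rceil$ and let $I\subset\mathbb T^N$ be the grid of step $1/n$. The unknowns are $\xi_{i,j}\ge0$, for $i\in I$ and $1\le j\le J$.

For each $i$ we require the numbers $\xi_{i,j}$ to satisfy all the linear relations satisfied by the $\psi_j$. Then $\mu_i(\psi_j)=\xi_{i,j}$ defines a linear functional $\mu_i$ on $\mathcal W$. The program is to minimize $\sum_i\mu_i\big(\widehat{L(i,\cdot)}\big)$ under the further constraints
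$$\sum_i\mu_i(1)=1,\qquad\sum_i\mu_i(v)=Q,\qquad\sum_i\langle D\phi(i),\mu_i(v)\rangle=0\quad\forall\phi\in\mathcal T_n.\tag{4.1}$$
It has the form (1.4), with $n^NJ$ unknowns.

To bound its value from below, let $K$ be the kernel of (2.6). Convolve (1.2) with $K$ in $x$, and set $\phi=K*u\in\mathcal T_n$. We obtain $L(i,\cdot)+g_i\ge0$ on $D$, where
$$g_i(v)=-\langle P+D\phi(i),v\rangle+\langle P,Q\rangle-\beta_L(Q)+C\varepsilon.$$
By Lemma 4.1, every admissible point satisfies $\mu_i\big(\widehat{L(i,\cdot)}+g_i+C\varepsilon\big)\ge0$. Summing over $i$ and using (4.1) gives $\mathcal P(L,Q)\ge\beta_L(Q)-C\varepsilon$.

For the opposite inequality, consider the positive operator
$$K_n\varphi(x)=n^{-N}\sum_{i\in I}K(i-x)\varphi(i).$$
Averages over $I$ integrate exactly the trigonometric polynomials of degree less than $n$ in each variable. Hence $K_n\varphi=K*\varphi$ on $\mathcal T_n$. Given $x$, any $\varphi\in C^2$ lies between two trigonometric polynomials of degree one that agree with it at $x$ and have $C^2$ norm at most $C\|\varphi\|_{C^2}$. By positivity and (2.6),
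$$\|K_n\varphi-\varphi\|_\infty\le Cn^{-2}\|\varphi\|_{C^2}.\tag{4.2}$$

Let $\mu$ be a minimizing measure with rotation vector $Q$, and define
$$\mu_i(\psi)=n^{-N}\int K(i-x)\,\psi(v)\,d\mu(x,v).$$
The first two constraints in (4.1) hold because $K_n1=1$. The third holds because $K_nD\phi=D(K*\phi)$ and $\mu$ is closed. By Lemma 4.1 and (4.2), the cost of this admissible point is at most $\int L\,d\mu+C\varepsilon=\beta_L(Q)+C\varepsilon$. $\square$

For $k\ge3$ we have not determined the exponent of $s_k(\varepsilon)$ within the interval $[N/2-1,N/2]$. In view of Theorem 2.1, the question is whether a general linear program can be smaller, by a power of $\varepsilon$, than every space of test functions. Both dynamical constructions require $N\ge3$, and the case of the two-torus is not settled here.
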